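# How Many Linear Probabilistic Constraints Does It Take to Describe a Star Body?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which star bodies in $\mathbb R^n$, $n\ge2$, are feasible sets of linear probabilistic constraints when the distribution may be chosen freely. Right-hand sides are deterministic and positive, and levels lie in $(1/2,1)$. A duality formula gives the best factor up to which a single constraint can approximate a given body. This factor does not depend on the level. In the plane, a single constraint describes every smooth star body exactly. For $n\ge3$, the bodies it can approximate arbitrarily well form a nowhere dense set. Nevertheless, $\lceil (n+1)/3\rceil$ individual constraints approximate every star body arbitrarily well, and this number is optimal for $n\le5$. In every dimension, one joint constraint with two rows describes every smooth star body exactly.

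**Key words.** probabilistic constraints, chance constraints, star bodies, directional quantiles, Radon transform

**Mathematics Subject Classification (2020):** 90C15, 52A30, 44A12

## 1 Introduction

A random vector $\xi$ in $\mathbb R^n$ and a level $p$ define the feasible set

$$M_p(\xi)=\{x\in\mathbb R^n\mid P(\langle\xi,x\rangle\le1)\ge p\}.\tag{1}$$

Several random inequalities can be imposed *individually*, which gives

$$M_{p_1}(\xi_1)\cap\dots\cap M_{p_m}(\xi_m),\tag{2}$$

or *jointly*, which gives

$$\{x\in\mathbb R^n\mid P(\langle\xi_k,x\rangle\le1,\ k=1,\dots,m)\ge p\}.\tag{3}$$

Any positive deterministic right-hand side can be scaled to $1$.

The structure theory of these sets starts from a distribution and derives properties of the set. For normal $\xi$ and $p\ge1/2$, the set (1) is convex by Van de Panne and Popp [13] and Kataoka [7]. Convexity results for other distributions and for joint constraints can be found in [10] and [1]. For a single constraint with normal coefficients, Henrion [6] determined when the feasible set is convex, nonempty or compact, and he drew consequences for joint constraints.

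We ask the inverse question. The sets (1)–(3) are always closed and star-shaped. Do they have any further structure that holds for every distribution? If so, how many inequalities are needed to remove it, and does it matter whether they are imposed individually or jointly?

The closest earlier result known to us concerns a much stronger requirement. Suppose that all forms $\langle\xi,x\rangle$ have the same law up to a scale factor, so that one star body governs the feasible sets at all levels. Koldobsky [8] proved that the associated space then embeds in $L_0$. Here only one level is prescribed. Directional quantiles at one level are studied in statistics [2, 9], again for a given distribution. We know of no earlier description of the nonconvex sets that (1)–(3) can produce.

Theorem 2.1 characterizes the star bodies that (1) can approximate. Theorems 2.2 and 2.3 show that there is no restriction in the plane, whereas for $n\ge3$ an arbitrarily small change of any body makes approximation impossible. For individual constraints, a covering argument of Borsuk–Ulam type leads to the count $n+1$. Theorem 2.4 lowers this to $\lceil (n+1)/3\rceil$ by means of a fractal set of directions. Theorem 2.5 shows that two joint rows describe every smooth star body. The optimal number of individual constraints for $n\ge6$ is not determined here.

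## 2 Results

Throughout, $n\ge2$, all levels lie in $(1/2,1)$, and $S$ is the unit sphere. A *star body* is a set $K=\{h\le1\}$, where $h$ is continuous, positively homogeneous and positive on $S$. It is *smooth* if $h\in C^\infty(S)$. For $\theta\in S$ and $z\in\mathbb R^n$, put

$$\pi_K(\theta)=\frac{\theta}{h(\theta)},\qquad w(\theta)=h(\theta)+h(-\theta),\qquad H(z)=\{\theta\in S\mid\langle z,\theta\rangle>h(\theta)\}.$$

The violation probability $V_\xi(x)=P(\langle\xi,x\rangle>1)$ is nondecreasing along rays from the origin. A *normal mixture* is a finite mixture of nondegenerate normal distributions. For such $\xi$, the function $V_\xi$ is continuous.

Fix a real even function $\phi$ with $\phi(0)=1$ and $\hat\phi\in C_c^\infty(-1,1)$. Put $\psi_0(t)=\phi(t)\cos t$ and $\psi_1(t)=\phi(t)\sin t$. We need an elementary case of the range theorem for the Radon transform [5].

**Lemma 2.1** *For odd $a\in C^\infty(S)$ and even $b\in C^\infty(S)$ there is a real Schwartz function $f_{a,b}$ with integral zero such that*

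$$\int_{\langle z,\theta\rangle\le t}f_{a,b}(z)\,dz=a(\theta)\psi_0(t)+b(\theta)\psi_1(t)\qquad\forall\theta\in S\ \ \forall t\in\mathbb R.$$

*The map $(a,b)\mapsto f_{a,b}$ is linear and continuous.*

**Proof.** Define $\hat f_{a,b}(s\theta)=is\,(a(\theta)\hat\psi_0(s)+b(\theta)\hat\psi_1(s))$. By the parities, this is consistent under $(s,\theta)\mapsto(-s,-\theta)$ and gives a real $f_{a,b}$. The transform is smooth and supported in a fixed annulus, which yields the Schwartz property, the zero integral and continuity. By Fourier inversion, the marginal of $f_{a,b}$ in direction $\theta$ is $a(\theta)\psi_0'+b(\theta)\psi_1'$. ∎

### 2.1 On the relation between feasible sets and certificates

Let $K$ be a star body and $\lambda\ge1$. A *$\lambda$-certificate* is a pair $(\mu,\nu)$ of probability measures on $S$ such that

$$\mu(H(z))\ge\nu(H(\lambda z))\qquad\forall z\in\mathbb R^n.\tag{4}$$

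It is a certificate *on $A$* if $\nu(A)=1$. Let $X$ and $Y$ be the random points $\pi_K(\theta)\in\partial K$ under $\mu$ and $\nu$. Then (4) says that $X$ violates every inequality $\langle z,x\rangle\le1$ at least as often as $\lambda Y$ does.

**Lemma 2.2** *For a closed set $A\subseteq S$, $\lambda>1$ and any level $p$, the following are equivalent:*

*(a) There is no $\lambda$-certificate on $A$.*

*(b) For some $\xi$, the set $M_p(\xi)$ contains $K$ and is disjoint from $\lambda\pi_K(A)$.*

*(c) Statement (b) holds for a normal mixture.*

**Proof.** The case $A=\emptyset$ is trivial, as is (c)⇒(b). Under (b), Fubini's theorem gives

$$\mathbb E\,\mu(H(\xi))\le1-p<\mathbb E\,\nu(H(\lambda\xi))$$

whenever $\nu(A)=1$. This proves (a).

Assume (a). Put $T=\partial K\cup\lambda\pi_K(A)$ and consider the open convex cone

$$\mathcal U=\Big\{g\in C(T)\ \Big|\ \max_{\partial K}g<\min_{\lambda\pi_K(A)}g\Big\}.$$

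Suppose that $\mathcal U$ contains no $V_\xi$ with $\xi$ a normal mixture. These functions form a convex set. Hence some nonzero signed measure on $T$ is nonnegative on all of them and nonpositive on $\mathcal U$.

The closure of $\mathcal U$ contains the constants, as well as every $g$ with $g\le0$ on $\partial K$ and $g\ge0$ on $\lambda\pi_K(A)$. So the measure has total mass zero, is nonnegative on $\partial K$, and is nonpositive on $\lambda\pi_K(A)$. After normalization we obtain probability measures $\mu,\nu$ with $\nu(A)=1$ such that

$$D(z)=\mu(H(z))-\nu(H(\lambda z))$$

has nonnegative mean under every nondegenerate normal law. Thus $D\ge0$ almost everywhere.

Given $z$, choose $z_k$ with $D(z_k)\ge0$ and $|z_k-(1-1/k)z|<k^{-2}$. The indicators of $H(z_k)$ and $H(\lambda z_k)$ converge pointwise to those of $H(z)$ and $H(\lambda z)$. Therefore $D(z)\ge0$, contradicting (a).

Consequently, there are a normal mixture $\xi$ and a number $c$ with $V_\xi<c$ on $\partial K$ and $V_\xi>c$ on $\lambda\pi_K(A)$. For small $t>0$, the number $b=2(1-p-tc)$ satisfies $b>0$ and $t+b<1$. Consider

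$$t\,\mathrm{law}(\xi)+b\,\mathcal N(0,s^{-1}I)+(1-t-b)\,\mathcal N(0,sI).$$

As $s\downarrow0$, its violation probability tends to $1-p+t(V_\xi-c)$ uniformly on $T$. This proves (c). ∎

Define the *distortion* of $K$ by

$$d(K)=\inf\{\lambda\ge1\mid K\subseteq M_p(\xi)\subseteq\lambda K\ \text{ for some }\xi\}.$$

**Theorem 2.1** *For every star body $K$,*

$$d(K)=\sup\{\lambda\ge1\mid\text{a $\lambda$-certificate exists}\}.$$

*In particular, $d(K)$ does not depend on $p\in(1/2,1)$. It does not change if only normal mixtures are admitted.*

**Proof.** Apply Lemma 2.2 with $A=S$. If there is no $\lambda$-certificate, then $K\subseteq M_p(\xi)\subseteq\lambda K$ for a normal mixture. Conversely, these inclusions for any $\xi$ exclude $\lambda'$-certificates for all $\lambda'>\lambda$. ∎

This use of separation resembles the duality between intersection bodies and comparisons of central sections, which goes back to Lutwak [11]. The next example is in the spirit of Gardner's work on bodies of revolution [4].

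**Example 2.1** Let $n\ge4$ and $0<c<1$, and let $K$ be the union of the unit balls centered at $\pm ce_n$. Then $d(K)=\lambda_0:=(1-c^2)^{-1/2}$.

Indeed, let $U$ be uniform on the unit sphere of $\mathbb R^{n-1}$. Put $X=(U,\pm c)$ with an independent fair sign, and $Y=(U,0)/\lambda_0$. Both lie on $\partial K$. Since $n-1\ge3$, each $\langle z',U\rangle$ is symmetric and unimodal, so

$$P(|\langle z',U\rangle+cz_n|>1)\ge P(|\langle z',U\rangle|>1).$$

This gives a $\lambda_0$-certificate. On the other hand, (4) always forces $\lambda Y\in\operatorname{conv}K$, and $\operatorname{conv}K\subseteq\lambda_0K$.

Certificates can be reduced to antipodal pairs of directions.

**Lemma 2.3** *Let $\lambda>1$ and let $A$ be closed. If there is a $\lambda$-certificate on $A$, then there is one on $A\cap(-A)$ in which both measures are even.*

**Proof.** Put $\tau=\mu-\nu$. Replacing $z$ by $tz$ in (4) and letting $t\to\infty$ gives $\tau\{\langle z,\theta\rangle>0\}\ge0$. For almost every $z$, neither measure charges $z^\perp$. Comparing $z$ with $-z$, we get $\tau\{\langle z,\theta\rangle\le0\}=0$ for almost every $z$. Integration against $f_{a,0}$ yields $\int a\,d\tau=0$ for every smooth odd $a$. Hence $\tau$ is even. (This is the known injectivity of the hemispherical transform on odd measures [14].)

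We have $\tau\ge0$ outside $A$, and therefore also outside $-A$. So the parts $\tau^\pm$ of its Jordan decomposition are even, and $\tau^-$ is carried by $A\cap(-A)$. Write $\mu=\tau^++\mu_0$ and $\nu=\tau^-+\mu_0$ with $\mu_0\ge0$. Since $H(z)\subseteq H(\lambda z)$, inequality (4) remains true for $(\tau^+,\tau^-)$.

It remains to exclude $\tau=0$. In that case, (4) would give $\mu(H(\lambda^kz))\le\mu(H(z))=0$ for all small $z$ and all $k$. Then $\mu$ would vanish on every open hemisphere, which is impossible. Normalizing $(\tau^+,\tau^-)$ completes the proof. ∎

### 2.2 Single constraints

Let $f_*$ be the standard spherical Cauchy density on $\mathbb R^n$. Its marginals have the distribution function $F_*(t)=\frac12+\frac1\pi\arctan t$. Since $f_*$ decays only polynomially, Lemma 2.1 gives

$$\sup|f_{a,b}|/f_*\to0\quad\text{as }(a,b)\to0\text{ in }C^\infty(S).\tag{5}$$

**Theorem 2.2** *Let $n=2$. For every smooth star body $K$ and every $p\in(1/2,1)$, there is a $\xi$ with smooth positive density such that $M_p(\xi)=K$. Consequently, $d(K)=1$ for every planar star body.*

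**Proof.** For small $\varepsilon>0$, choose an even nonnegative $g\in C_c^\infty(\mathbb R^2\setminus\{0\})$ whose integral over each line $\theta^\perp$ is $1/w(\theta)-\varepsilon/\pi$. A product of a radial and an angular function will do. Normalize $\varepsilon f_*+g$ to a probability density $f_0$. The function $F_0(\theta,t)=\int_{\langle z,\theta\rangle\le t}f_0$ is smooth, and for some $c>0$,

$$F_0(\theta,0)=\tfrac12,\qquad\partial_tF_0(\theta,0)=c/w(\theta).$$

For small $s>0$, put $t_\pm=s\,h(\pm\theta)$ and $r_\pm=\frac{1+cs}2-F_0(\pm\theta,t_\pm)$. Then $r_\pm=O(s)$ and $r_++r_-=O(s^2)$. Define

$$a=\frac{r_+\psi_1(t_-)-r_-\psi_1(t_+)}{J},\qquad b=\frac{r_+\psi_0(t_-)+r_-\psi_0(t_+)}{J},$$

where

$$J=\psi_0(t_+)\psi_1(t_-)+\psi_0(t_-)\psi_1(t_+)=sw+O(s^2).$$

The function $a$ is odd, $b$ is even, and $a\psi_0(t_+)+b\psi_1(t_+)=r_+$. Both numerators are smooth in $(\theta,s)$ and of order $s^2$. Thus $(a,b)\to0$ in $C^\infty(S)$ as $s\to0$.

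By (5), $f_0+f_{a,b}$ is a positive probability density for small $s$. If $\zeta$ has this density, then

$$P(\langle\zeta/s,x\rangle\le1)=\tfrac{1+cs}2\qquad\forall x\in\partial K.$$

Choose $s$ so small that this value is below $p$. Mix the law of $\zeta/s$ with a smooth density supported in $\{|z|<\min_Sh\}$, under which no point of $K$ is ever violated. A suitable weight raises the value on $\partial K$ to $p$. The resulting density is positive, so the probability decreases strictly along rays, and the feasible set is $K$.

The last assertion follows by approximating $h$ uniformly by smooth functions. ∎

**Remark 2.1** By the duality theorem of Henrion [6, Theorem 2.1], the same $\xi$ has the feasible set $-\operatorname{cl}(K^c)$ for right-hand side $-1$ and level $1-p$.

In higher dimensions, it is enough to cut finitely many thin slits into a body to destroy this property.

**Theorem 2.3** *Let $n\ge3$ and $1<\lambda<L$. For every star body $K$ there is a star body $K'$ with*

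$$L^{-1}K\subseteq K'\subseteq K\qquad\text{and}\qquad d(K')\ge\lambda.$$

*If $K$ is smooth, then $K'$ can be taken smooth.*

**Proof.** Let $\sigma$ be the uniform distribution on $S$, and $\sigma_C$ the one on a great circle $C$. Let $dC$ be the invariant probability measure on the space of great circles. Choose finitely supported probability measures $\eta_k$ converging weakly to $dC$, and put $\nu_k=\int\sigma_C\,d\eta_k(C)$.

Since $n\ge3$, the support of $\nu_k$ is $\sigma$-null. Choose a symmetric open neighborhood $W_k$ of it with $\sigma(W_k)\le1/(k+1)$. Let $\mu_k$ be $\sigma$ conditioned on $S\setminus W_k$. Then $\mu_k\le(1+1/k)\sigma$, and both $\mu_k$ and $\nu_k$ converge weakly to $\sigma$.

With $\kappa=L/\lambda>1$, we claim that for large $k$,

$$\mu_k(H(\kappa z))\ge\nu_k(H(z))\qquad\forall z.\tag{6}$$

Given (6), choose a smooth $g:S\to[1,L]$ that equals $L$ on $\operatorname{supp}\nu_k$ and $1$ outside $W_k$. Then $(\mu_k,\nu_k)$ is a $\lambda$-certificate for the body $K'$ defined by $gh$, and Theorem 2.1 applies.

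Suppose that (6) fails at points $z_k$ along a subsequence. Passing to a further subsequence, we are in one of two cases.

*Case 1: $z_k\to z$.* Since $H(z_k)\neq\emptyset$, the function $\ell(\theta)=\langle z,\theta\rangle/h(\theta)$ has maximum at least $1$. It also takes negative values. Fix $1/\kappa<s<s'<1$. The open set $\{s<\ell<s'\}$ is nonempty, so weak convergence gives the contradiction

$$\liminf\mu_k(H(\kappa z_k))\ge\sigma\{\ell>s\}>\sigma\{\ell\ge s'\}\ge\limsup\nu_k(H(z_k)).$$

*Case 2: $z_k=u_k/t_k$ with $u_k\to u$ in $S$ and $t_k\downarrow0$.* Put

$$\Delta(C,u,t)=t^{-1}\big(\tfrac12-\sigma_C(H(u/t))\big)\ge0.$$

Let $u_C$ be the projection of $u$ onto the plane of $C$. If $u_C\ne0$, then $C\cap u^\perp=\{\pm\theta_C\}$ and $t\Delta=\sigma_C\{0<\langle u,\theta\rangle\le th(\theta)\}$. Measuring the arcs at $\pm\theta_C$ gives

$$\Delta(C,u,t)\le\frac{\max_Sh}{2|u_C|},\qquad\lim_{(C',u',t)\to(C,u,0)}\Delta(C',u',t)=\frac{w(\theta_C)}{2\pi|u_C|}.$$

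The function $1/|u_C|$ is $dC$-integrable, because $|u_C|^2$ has the beta distribution with parameters $1$ and $(n-2)/2$. Let $\Gamma\in(0,\infty)$ be the $dC$-integral of the limit above. Skorokhod's representation and Fatou's lemma give

$$\liminf t_k^{-1}\big(\tfrac12-\nu_k(H(z_k))\big)\ge\Gamma.$$

Choose rotations $O_k$ tending to the identity with $O_ku=u_k$. Since $\mu_k$ is even and bounded by $(1+1/k)\sigma$, dominated convergence gives

$$t_k^{-1}\big(\tfrac12-\mu_k(H(\kappa z_k))\big)\le\frac{1+1/k}{\kappa}\int\Delta(O_kC,u_k,t_k/\kappa)\,dC\longrightarrow\frac\Gamma\kappa.$$

As $\kappa>1$, inequality (6) holds at $z_k$ for large $k$, again a contradiction. ∎

**Corollary 2.1** *Let $n\ge3$. The star bodies with $d(K)=1$ form a closed, nowhere dense set for the metric $\max_S|\log h-\log h'|$. Moreover, the supremum of $d(K)$ over all star bodies between the balls of radii $1$ and $L$ around the origin is exactly $L$.*

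**Proof.** The function $\log d$ is Lipschitz in this metric, so the first assertion follows from Theorem 2.3 with $L$ close to $1$. For the second, apply the theorem to the ball of radius $L$. This ball is the feasible set of an isotropic normal vector, which gives the upper bound $L$. ∎

In the worst case, therefore, no distribution does better than an isotropic normal one.

### 2.3 Systems of individual constraints

A closed set $A$ with $A\cap(-A)=\emptyset$ carries no $\lambda$-certificate with $\lambda>1$, by Lemma 2.3. By Lemma 2.2, one constraint can then take care of all directions in $A$. Covering $S$ by such sets takes exactly $n+1$ of them, by the Lusternik–Schnirelmann–Borsuk theorem [12].

To do better, we construct large *symmetric* sets without certificates. We remove periodic patterns of small holes, at rapidly separating scales and in a dense set of directions. The idea is related to Venetian blind constructions (see Falconer [3]) and to convex integration.

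Fix a smooth $\mathbb Z^{n-1}$-periodic function $\beta\ge0$ with mean $1$, supported in $[\frac14,\frac34]^{n-1}+\mathbb Z^{n-1}$. Fix also $\gamma\in\mathbb R^{n-1}$ with rationally independent coordinates. For rational $\omega\in\mathbb R^{n-1}\setminus\{0\}$ and $N\in\mathbb N$, put

$$T_{N,\omega}\,y=Ny+N^2\langle\omega,y\rangle\gamma.$$

Since $\langle\omega,\gamma\rangle\ne0$, solving for $y$ shows that $\|T_{N,\omega}^{-1}\|=O(1/N)$ for fixed $\omega$.

Call a Borel set $D\subseteq\mathbb R^{n-1}$ *perforated* if, for every such $\omega$ and every $R>0$, there are arbitrarily large $N$ with

$$\beta(T_{N,\omega}\,y)=0\qquad\forall y\in D,\ |y|<R.\tag{7}$$

The next lemma shows that a perforated set cannot hide negative mass from one-dimensional projections.

**Lemma 2.4** *Let $D$ be perforated, let $\Omega\subseteq\mathbb R^{n-1}\setminus\{0\}$ be open and nonempty, and let $\tau$ be a locally finite signed measure on $\mathbb R^{n-1}$. Assume:*

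*(i) for some $c$, one has $|y|\le c(1+|\langle\omega,y\rangle|)$ for all $y\in\operatorname{supp}\tau$ and $\omega\in\Omega$;*

*(ii) $\tau\le0$ outside $D$;*

*(iii) $\int r(\langle\omega,y\rangle)\,d\tau(y)\ge0$ for all $\omega\in\Omega$ and all nonnegative $r\in C_c(\mathbb R)$.*

*Then $\tau\ge0$.*

**Proof.** Let $q\ge0$ be a real trigonometric polynomial. We first show that $(1-\kappa q)\tau$ again satisfies (i)–(iii), for all $\kappa>0$ below a bound that depends only on $q$ and $\beta$. Conditions (i) and (ii) are clear once $\kappa q\le1$.

Fix $r$ and a rational $\omega\in\Omega$. By (i), all integrals below extend over one ball $\{|y|<R\}$. Expand $\beta-1$ in its absolutely convergent cosine series and multiply by $q$. This gives

$$q(y)\big(\beta(T_{N,\omega}y)-1\big)=\sum_j c_j\cos(\langle\zeta_j,y\rangle+\varphi_j).$$

The coefficients $c_j\ge0$ are summable and independent of $N$ and $\omega$. Each frequency has the form

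$$\zeta_j=2\pi\big(Nk+N^2\langle k,\gamma\rangle\omega\big)\pm\eta,$$

with $k\in\mathbb Z^{n-1}\setminus\{0\}$ and $\eta$ a frequency of $q$. Since $\langle k,\gamma\rangle\neq0$, we can write $\zeta_j=s_j\omega_j$, where $s_j\in\mathbb R$ and $\omega_j\to\omega$ as $N\to\infty$ for each fixed $j$.

Once $\omega_j\in\Omega$, we may apply (iii) to $\omega_j$ and the function $t\mapsto r(t)(1+\cos(s_jt+\varphi_j))$. This yields

$$\int r(\langle\omega,y\rangle)\big(1+\cos(\langle\zeta_j,y\rangle+\varphi_j)\big)\,d\tau\ \ge\ -2\int\big|r(\langle\omega,y\rangle)-r(\langle\omega_j,y\rangle)\big|\,d|\tau|\ \longrightarrow\ 0.$$

The integrals on the left are bounded uniformly in $j$ and $N$. If $\kappa\sum c_j\le1$, then $1+\kappa q\,(\beta\circ T_{N,\omega}-1)$ is a convex combination of the constant $1$ and the functions $1+\cos(\langle\zeta_j,y\rangle+\varphi_j)$. Hence

$$\liminf_{N\to\infty}\int r(\langle\omega,y\rangle)\big(1-\kappa q+\kappa q\,\beta\circ T_{N,\omega}\big)\,d\tau\ge0.$$

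For $N$ as in (7), the last summand has a nonpositive integral by (ii). Therefore

$$\int r(\langle\omega,y\rangle)(1-\kappa q)\,d\tau\ge0.$$

By continuity, this extends to all $\omega\in\Omega$, which proves the first step.

Iterating, $(1-q/k)^k\tau$ satisfies (iii) for all large $k$. Hence so does $e^{-q}\tau$. Adding a constant to $q$ only rescales this measure, so the restriction $q\ge0$ can be dropped.

On a ball, every positive continuous function is a uniform limit of functions $e^{-q}$. It follows that $\int g(y)\,r(\langle\omega,y\rangle)\,d\tau\ge0$ for every continuous $g\ge0$. Taking $g$ with compact support, and $r=1$ on the corresponding range, gives $\tau\ge0$. ∎

For $j=1,\dots,n$, we use the chart $y_j(\theta)=(\theta_l/\theta_j)_{l\ne j}$ on $\{\theta\in S\mid\theta_j\ne0\}$. Call a compact symmetric subset of $S$ *fine* if it has a finite partition into compact pieces of diameter less than $1/2$ that is invariant under $\theta\mapsto-\theta$.

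**Lemma 2.5** *There is a closed symmetric set $B\subseteq S$ whose image in each chart is perforated, such that every compact symmetric subset of $S\setminus B$ is fine.*

**Proof.** List all triples $(j,\omega,R)$, with $\omega\neq0$ rational and $R\in\mathbb N$, so that each occurs infinitely often. For the $k$-th triple and a number $N_k\ge k$, put

$$U_k=\{\theta\mid\theta_j\neq0,\ |y_j(\theta)|<R,\ \beta(T_{N_k,\omega}\,y_j(\theta))>0\}.$$

This set is open and symmetric. Its closure has a finite symmetric partition into compact pieces of diameter $O(1/N_k)$.

Suppose that $\overline U_1\cup\dots\cup\overline U_{k-1}$ is fine. If $N_k$ is large, each new piece meets at most one old piece, and merging it with that piece keeps all diameters below $1/2$. So we can choose the $N_k$ inductively such that all finite unions are fine.

Put $B=S\setminus\bigcup_kU_k$. Property (7) holds in each chart by construction. A compact subset of $S\setminus B$ is covered by finitely many $U_k$, which gives the second assertion. ∎

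**Proposition 2.1** *Let $i\ne j$, and let $A\subseteq B$ be closed and disjoint from the subspace $\{x_i=x_j=0\}$. Then $A$ carries no $\lambda$-certificate, for any star body and any $\lambda>1$.*

**Proof.** Otherwise, Lemma 2.3 provides an even certificate $(\mu,\nu)$ on $A$. Using (4) for $z$ and $-z$, we get

$$\mu\{|\langle z,\theta\rangle|\le h(\theta)\}\le\nu\{\lambda|\langle z,\theta\rangle|\le h(\theta)\}.\tag{8}$$

Identify $\mathbb R^{n-1}$ with $e_j^\perp$. There are $c>0$ and an open ball $\Omega$ around $e_i$ in $e_j^\perp$, not containing $0$, such that

$$|\langle\omega,\theta\rangle|+|\theta_j|\ge c\qquad\forall\theta\in A\ \ \forall\omega\in\Omega.\tag{9}$$

Let $\omega\in\Omega$ and $0\le r\in C_c(\mathbb R)$. Put $z=(\omega-se_j)/\varepsilon$ in (8) and integrate against $r(s)\,ds/(2\varepsilon)$. As $\varepsilon\downarrow0$, the resulting integrands on $\{\theta_j\ne0\}$ tend to $hG$ on the left and to $hG/\lambda$ on the right, where

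$$G(\theta)=|\theta_j|^{-1}\,r(\langle\omega,y_j(\theta)\rangle).$$

By (9), the right integrands are uniformly bounded on $A$ and tend to zero on $A\cap\{\theta_j=0\}$. We apply Fatou's lemma on the left and dominated convergence on the right. Since $G,\mu,\nu$ are even, we may then replace $h$ by $w$ and obtain

$$\int_{\theta_j\ne0}Gw\,d\mu\le\lambda^{-1}\int_{\theta_j\ne0}Gw\,d\nu.\tag{10}$$

For $\omega=e_i$ and $r\ne0$, the left integrands tend to $+\infty$ on $\{\theta_i=\theta_j=0\}$. Hence this set is $\mu$-null.

Let $Q\subseteq\{\theta_j\ne0\}$ be compact and symmetric. Let $\tau$ be the image under $y_j$ of the measure

$$|\theta_j|^{-1}\,w\,\big(\lambda^{-1}\nu-\mu|_Q\big)\quad\text{on }\{\theta_j\neq0\}.$$

It satisfies the assumptions of Lemma 2.4, with $D$ the image of $B$. Indeed, (i) follows from (9) and the compactness of $Q$, (ii) from $A\subseteq B$, and (iii) from (10). Thus $\tau\ge0$.

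The measures are even and $Q$ is arbitrary, so $\mu\le\nu/\lambda$ on $\{\theta_j\ne0\}$. Exchanging $i$ and $j$ gives the same on $\{\theta_i\neq0\}$. These two sets carry $\mu$, whence $1\le1/\lambda$, a contradiction. ∎

**Theorem 2.4** *Let $K\subseteq\mathbb R^n$ be a star body, $\lambda>1$ and $m=\lceil(n+1)/3\rceil$. For any levels $p_1,\dots,p_m\in(1/2,1)$ there are normal mixtures $\xi_1,\dots,\xi_m$ such that*

$$K\subseteq M_{p_1}(\xi_1)\cap\dots\cap M_{p_m}(\xi_m)\subseteq\lambda K.$$

**Proof.** The case $n=2$ follows from Theorems 2.1 and 2.2. Let $n\ge3$, so that $m\ge2$. By Lemma 2.2, it suffices to cover $S$ by $m$ closed sets without $\lambda$-certificates.

Choose coordinate subspaces $E_1,\dots,E_m$ of codimension two whose intersection $E$ has dimension $\max\{n-2m,0\}$. By the choice of $m$, this dimension is at most $m-1$. By Proposition 2.1, the sets

$$B_k=\big\{\theta\in B\ \big|\ \operatorname{dist}(\theta,E_k)\ge1/(4\sqrt m)\big\}$$

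carry no $\lambda$-certificate. By Lemma 2.2 and the continuity of $V_\xi$ for normal mixtures, the same is true of some closed symmetric neighborhoods $B_k'$ of these sets.

Put $Z=S\setminus\bigcup_k\operatorname{int}B_k'$. Since $\operatorname{dist}(\theta,E)^2\le\sum_k\operatorname{dist}(\theta,E_k)^2$, the compact set

$$\{\theta\in Z\mid\operatorname{dist}(\theta,E)\ge1/4\}$$

is disjoint from $B$. By Lemma 2.5, it is fine. Let $Z_2$ be the union of those of its pieces that do not meet $\{\operatorname{dist}(\cdot,E)\le1/4\}$, and put $Z_1=Z\setminus Z_2$. These two sets are compact, symmetric and disjoint, and $\operatorname{dist}(\cdot,E)\le3/4$ on $Z_1$.

We define an odd continuous map $\Psi:Z\to\mathbb R^{m-1}\setminus\{0\}$. On $Z_1$, take the orthogonal projection onto $E$, regarded as a subspace of $\mathbb R^{m-1}$. On $Z_2$, assign opposite constant vectors to opposite pieces.

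Let $v_1,\dots,v_m$ be the vertices of a simplex in $\mathbb R^{m-1}$ with the origin in its interior, and put

$$D_k=\big\{\theta\in Z\ \big|\ \langle\Psi(\theta),v_k\rangle=\max_l\langle\Psi(\theta),v_l\rangle\big\}.$$

These closed sets cover $Z$. Because the maximum is positive, $D_k\cap(-D_k)=\emptyset$.

The closed sets $A_k=B_k'\cup D_k$ therefore cover $S$, and $A_k\cap(-A_k)=B_k'$. By Lemma 2.3, none of them carries a $\lambda$-certificate. ∎

### 2.4 Joint probabilistic constraints

Dependence between two rows removes the restriction found in Section 2.2 altogether.

**Theorem 2.5** *Let $K\subseteq\mathbb R^n$ be a smooth star body and $p\in(1/2,1)$. There is a pair $(\xi_1,\xi_2)$ with smooth positive density on $\mathbb R^{2n}$ such that*

$$K=\{x\mid P(\langle\xi_1,x\rangle\le1,\ \langle\xi_2,x\rangle\le1)\ge p\}.$$

**Proof.** Let $a$ be odd and $b$ even, both smooth. The functions $\theta_i$ and $\theta_ib$ are odd, so we may define

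$$f(z_1,z_2)=\big(f_*(z_1)+f_{a,0}(z_1)\big)f_*(z_2)+\sum_{i=1}^nf_{\theta_ib,0}(z_1)\,f_{\theta_i,0}(z_2).$$

This function has integral one. Since $|f_{\theta_i,0}|/f_*$ is bounded, (5) shows that $f$ is positive when $(a,b)$ is small. By Lemma 2.1 and $\sum\theta_i^2=1$, the mass it gives to $\{\langle z_1,\theta\rangle\le t,\ \langle z_2,\theta\rangle\le t\}$ is

$$F_*(t)^2+a(\theta)\psi_0(t)F_*(t)+b(\theta)\psi_0(t)^2.$$

We want this to equal $1/4$ at $t=s\,h(\theta)$. With $t_\pm=s\,h(\pm\theta)$, the conditions at $\pm\theta$ are

$$\pm a\,\psi_0(t_\pm)F_*(t_\pm)+b\,\psi_0(t_\pm)^2=\tfrac14-F_*(t_\pm)^2.$$

This linear system depends smoothly on $(\theta,s)$. At $s=0$, its determinant is $1$ and its right-hand side vanishes. For small $s$ it therefore has a unique smooth solution $(a,b)$, which tends to zero in $C^\infty(S)$ as $s\to0$. Replacing $\theta$ by $-\theta$ interchanges the two equations and changes the sign of $a$. By uniqueness, $a$ is odd and $b$ is even.

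Fix a small $s>0$ and let $(\zeta_1,\zeta_2)$ have the density $f$. For the pair $(\zeta_1/s,\zeta_2/s)$, the joint probability equals $1/4$ on all of $\partial K$. As in Theorem 2.2, mixing with a smooth density concentrated near the origin raises this value to $p$. The density remains positive, so the probability decreases strictly along rays, and the feasible set is $K$. ∎

We collect the answers. For fixed levels in $(1/2,1)$, let $m_J(n)$ be the least number of rows for which every smooth star body in $\mathbb R^n$ has the form (3). Let $m_I(n)$ be the least $m$ such that, for every star body $K$ and every $\lambda>1$, some set (2) lies between $K$ and $\lambda K$.

**Corollary 2.2** *One has $m_J(2)=m_I(2)=1$. For $n\ge3$,*

$$m_J(n)=2\qquad\text{and}\qquad2\le m_I(n)\le\left\lceil\frac{n+1}3\right\rceil.$$

*In particular, $m_I(n)=2$ for $n=3,4,5$.*

**Proof.** The upper bounds are Theorems 2.2, 2.4 and 2.5. The lower bounds follow from Theorem 2.3. ∎

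We do not know whether $m_I(n)$ remains bounded as $n\to\infty$.
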